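\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,booktabs,algorithm}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newcommand{\diam}{\operatorname{diam}}
\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\RR}{\mathbb R}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\title{On which supports can a regression tree be uniformly optimal?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Shape-regular regression trees estimate a Lipschitz function at the optimal sup-norm rate $(\log n/n)^{1/(d+2)}$ when the covariates fill a cube. Nearest neighbors do so on far more general supports, and we ask whether trees can follow. The answer has a sharp threshold: axis-parallel trees attain the optimal rate on every domain with boundary of H\"older smoothness $s\ge1$ if and only if $s\ge d-1$, the threshold in Sard's theorem. They also attain it on every convex body. Up to logarithms, the best rate that trees can guarantee is exactly $n^{-1/(d^2-d+2)}$ on Lipschitz domains, and $n^{-1/(d^2+2)}$ under the sole mass condition used for nearest neighbors. The lower bounds hold for a fixed support and a linear regression function, simultaneously over all trees. All the upper bounds are attained by one algorithm that does not know the support.
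\end{abstract}

\section{Introduction}

Suppose that we observe $n$ independent copies of a pair $(X,Y)\in\RR^d\times\RR$ and wish to recover $g(x)=\EE[Y\mid X=x]$ at every point of the support $S$ of $X$. A regression tree \cite{BFOS} cuts the space recursively along the coordinate axes and averages the responses in each leaf. For Lipschitz $g$, the benchmark is the minimax sup-norm rate $(\log n/n)^{1/(d+2)}$ of \cite{Stone}.

Bettinger, Portier and Saumard \cite{BPS25,BPS26} explain when local averaging reaches this benchmark. The averaging sets should be \emph{shape-regular}, with volume comparable to the $d$-th power of their diameter, and should satisfy a \emph{minimal mass assumption}, which bounds their probability from below by a multiple of their volume. They deduce the optimality of nearest neighbors and of a constrained version of CART. These two applications differ in one respect. Nearest neighbors only require that balls of radius $r$ centered in $S$ have probability at least of order $r^d$ (see also \cite{Jiang}). The trees of \cite{BPS25} are studied on $S=[0,1]^d$, as are the balanced trees and forests of \cite{ZJB}.

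The difference matters as soon as $S$ is a disc. A perfectly regular box may then barely touch $S$ and contain almost no data. Imposing a minimal leaf size does not settle the issue, because it may forbid every cut of a large cell. Moreover, one cut near the root borders a great many leaves and has to suit all of them. This leads to our question: \emph{on which supports does a uniformly optimal tree exist at all?}

Known negative results do not address it. Those of \cite{CKT} concern the CART criterion, and those of \cite{TAY} show that trees fail to exploit additive structure. The phenomenon is also invisible in $L_2$, where a histogram is optimal on any bounded support \cite[Chapter 4]{GKKW}. The closest geometric work we know concerns the small cut cell problem of numerical analysis. In particular, Chen and Liu \cite{CL} merge the grid cells along a planar $C^2$ curve into rectangles that have a large part on each side of it. Their partitions are not required to be recursive.

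We answer the question as follows. Write the best sup-norm rate that trees can guarantee on a class of supports as $n^{-1/(D+2)}$, up to logarithms. For densities bounded from below, we obtain the following values. Nearest neighbors have $D=d$ in every row.
\begin{center}
\begin{tabular}{ll}
\toprule
Class of supports & Exponent for trees\\
\midrule
convex bodies & $D=d$\\
domains of smoothness $s\ge d-1$ & $D=d$\\
domains of smoothness $1<s<d-1$ & $(d-1)\left(1+\frac{d-1}{s}\right)\le D\le d(d-1)$\\
Lipschitz domains & $D=d(d-1)$\\
standard sets (see Section \ref{s:setup}) & $D=d^2$\\
\bottomrule
\end{tabular}
\end{center}
For instance, trees are optimal on all planar Lipschitz domains, whereas on some Lipschitz domain of $\RR^3$ the best tree converges at rate $n^{-1/8}$ instead of $n^{-1/5}$. The lower bounds apply even to a tree chosen with knowledge of $S$, of $g$ and of the whole sample. To our knowledge, neither the upper nor the lower bounds were previously available.

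The proofs adapt several classical ideas. Placing a grid in general position, one face dimension at a time, goes back to Whitney \cite{W57}, and quantitative forms of Sard's theorem are due to Yomdin \cite{Yomdin}. Random perturbation combined with the Lov\'asz local lemma has been used for Delaunay triangulations \cite{BDG}. Our counterexamples below the threshold start from a variant of Whitney's function with an interval of critical values \cite{W35}.

Section \ref{s:back} fixes the setting. Section \ref{s:dev} reduces upper bounds to a deterministic problem about partitions, which is solved in Section \ref{s:upper}. Section \ref{s:lower} contains the lower bounds. Proofs are gathered in Section \ref{s:proofs}, and the published results they use are stated in Section \ref{s:aux}.

\section{Mathematical background}\label{s:back}

\subsection{Regression set-up}\label{s:setup}

Throughout, $d\ge2$ and $\lambda$ is the Lebesgue measure. We write $\|\cdot\|$ for the maximum norm and $B(x,r)$ for its closed balls, which are cubes. Diameters are Euclidean. The support $S$ is compact, and we normalize it by $S\subset[1/4,3/4]^d$. The error is measured by $\|f\|_S=\sup_{x\in S}|f(x)|$. Given the sample $(X_i,Y_i)_{i\le n}$, let $\varepsilon_i=Y_i-g(X_i)$ and let $N(V)$ be the number of indices $i$ with $X_i\in V$. The upper bounds use three assumptions.

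\begin{itemize}
\item[(E)] The noise $\varepsilon=Y-g(X)$ satisfies $\EE[e^{t\varepsilon}\mid X]\le e^{t^2\sigma^2/2}$ for all $t\in\RR$.
\item[(L)] For all $x,y\in S$, $|g(x)-g(y)|\le L\|x-y\|_2$.
\item[(X)] There is $\kappa>0$ such that $\PP(X\in B(x,r))\ge\kappa r^d$ for all $x\in S$ and $r\in(0,1]$.
\end{itemize}

Under these assumptions, nearest neighbors attain the rate $(\log n/n)^{1/(d+2)}$ \cite[Section 5.1]{BPS25}. Assumption (X) holds when $X$ has a density bounded away from zero on a set of one of the following kinds.

\paragraph{Example 1 (standard sets).} As in \cite{CF}, $S$ is \emph{standard} if, for some $\kappa_0>0$, we have $\lambda(S\cap B(x,r))\ge\kappa_0r^d$ for all $x\in S$ and $r\in(0,1]$.

\paragraph{Example 2 (smooth domains).} Write $s\ge1$ as $s=q+\alpha$, with $q$ an integer and $\alpha\in(0,1]$. A function is \emph{$s$-smooth} if it is of class $C^{q,\alpha}$. An \emph{$s$-smooth domain} is a compact connected set which, near each boundary point and after a rotation, is the subgraph of an $s$-smooth function. Thus $1$-smooth means Lipschitz, and $(d-1)$-smooth means $C^{d-2,1}$. These domains are standard.

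\paragraph{Example 3 (convex bodies).} A compact convex set with nonempty interior is a Lipschitz domain, and in general it is no smoother than that.

\subsection{Regression trees}

A \emph{box} is a set $V=\prod_j(a_j,b_j]$, and the $a_j,b_j$ are its \emph{endpoints}. As in \cite{BPS25}, it is \emph{$\beta$-shape-regular} ($\beta$-SR) if its longest side is at most $\beta$ times its shortest side. The \emph{cut} $(j,t)$, where $a_j<t<b_j$, divides $V$ into $V\cap\{x_j\le t\}$ and $V\cap\{x_j>t\}$. A \emph{tree} results from finitely many successive cuts of the root $(0,1]^d$. All the boxes that appear are its \emph{cells}, and the final ones are its \emph{leaves}.

More generally, a \emph{box partition} $T$ is a finite family of disjoint boxes covering the root. A tree is identified with the partition formed by its leaves. If $\mathcal V(x)$ is the element of $T$ containing $x$, the associated local regression estimator is
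\[
\hat g_T(x)=\frac1{N(\mathcal V(x))}\sum_{i:\,X_i\in\mathcal V(x)}Y_i .
\]
We set $0/0=0$, but no result below depends on the value assigned to empty leaves.

\section{A deviation bound for trees on a general support}\label{s:dev}

\subsection{Clean partitions}

For $t\in\RR$ let $V^t=\prod_j(a_j-t,b_j+t]$. This enlarges $V$ if $t>0$ and shrinks it, possibly to the empty set, if $t<0$. The next definition excludes boxes that barely touch or barely miss the support.

\begin{definition}
A box $V$ is \emph{$\delta$-clean} if $V^\delta\cap S=\emptyset$ or $V^{-\delta}\cap S\ne\emptyset$. A box partition is \emph{$(h,\delta)$-clean} if its elements are $\delta$-clean and have all their sides at most $h$.
\end{definition}

This property is preserved when $\delta$ decreases. A $\delta$-clean box that meets $S$ contains a cube $B(y,\delta)$ with $y\in S$, so it has probability at least $\kappa\delta^d$. When $\delta$ is of order $h$, this is the minimal mass assumption of \cite{BPS25}.

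\subsection{A data-driven tree}

Clean trees are defined in terms of $S$, which is unknown. We therefore minimize an empirical version of the error bound of \cite{BPS25}, ignoring the leaves that are far from the data. Put $\eta_n=(\log^2n/n)^{1/d}$ and
\[
M_n(V)=\begin{cases}\diam(V)+\sqrt{\log n/N(V)}&\text{if }N(V^{\eta_n})\ge1,\\ 0&\text{otherwise,}\end{cases}
\]
where the first expression is $+\infty$ if $N(V)=0$. Let $\hat T$ minimize the largest value of $M_n$ over the leaves, among all trees with thresholds in $n^{-1}\mathbb Z$. Algorithm \ref{alg} finds it by dynamic programming, as is classical for optimal trees \cite{Donoho,CG}. It takes $O(n^{2d+1})$ operations for fixed $d$.

\begin{algorithm}[h]
\caption{Tree minimizing the worst leaf}\label{alg}
\begin{enumerate}
\item List the boxes with endpoints in $\{0,1/n,\dots,1\}$ by increasing volume.
\item For each box $V$, let $R(V)$ be the minimum of $M_n(V)$ and of the numbers $\max\{R(V_1),R(V_2)\}$, over all cuts of $V$ into two listed boxes $V_1,V_2$. Record a minimizing choice.
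\item Return the tree $\hat T$ obtained by following the recorded choices from the root.
\end{enumerate}
\end{algorithm}

\begin{theorem}\label{th:dev}
Assume (E), (L) and (X). There are $C$ and $n_0$, depending only on $(d,\sigma,L,\kappa)$, such that for $n\ge n_0$ the following holds with probability at least $1-1/n$. Whenever $2\eta_n\le\delta\le h\le1$, every $(h,\delta)$-clean box partition $T$ satisfies
\[
\|\hat g_T-g\|_S\le C\left(h+\sqrt{\frac{\log n}{n\delta^d}}\right).
\]
If an $(h,\delta)$-clean tree exists, then $\hat T$ satisfies the same bound.
\end{theorem}

It remains to find how large $\delta$ can be for a given $h$.

\section{Existence of clean shape-regular trees}\label{s:upper}

\subsection{Rough supports}

Our first construction only uses the size of the boundary.

\begin{itemize}
\item[(B)] There are $a\in[1,d]$ and $A\ge1$ such that, for all $0<r\le\ell$, the part of $\partial S$ in any cube of side $\ell$ can be covered by at most $A(\ell/r)^a$ cubes of side $r$.
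\end{itemize}
Every set satisfies (B) with $a=d$, and Lipschitz domains satisfy it with $a=d-1$.

\begin{theorem}\label{th:rough}
Under (B), there is $c=c(d,A)>0$ such that, for every $h\in(0,1]$, there exists an $(h,ch^a)$-clean tree with $2$-SR leaves.
\end{theorem}

The loss from $h$ to $h^a$ reflects the fact that a single cut may border about $h^{1-a}$ leaves meeting $\partial S$. It comes from the recursive structure and not from the use of boxes, as the next statement shows.

\begin{proposition}\label{pr:boxes}
There are $c,\beta>0$, depending only on $d$, such that for every $S$ and every $h\in(0,1]$ there exists an $(h,ch)$-clean box partition with $\beta$-SR elements.
\end{proposition}

\subsection{Smooth or convex supports}

\begin{theorem}\label{th:smooth}
Let $S$ be a convex body or a $(d-1)$-smooth domain. There is $c=c(S)>0$ such that, for every $h\in(0,1]$, there exists an $(h,ch)$-clean tree whose cells are all $3$-SR.
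\end{theorem}

The tree is grown by cutting a longest side in its middle third. The geometry of $S$ forbids at most one third of these thresholds. Any rule may be used to choose among the others, in the spirit of the CART-like trees of \cite{BPS25}.

\subsection{Rates of convergence}

\begin{corollary}\label{co:rates}
Assume (E), (L) and (X). For some constant $C$ and all large $n$, with probability at least $1-1/n$,
\[
\|\hat g_{\hat T}-g\|_S\le C\left(\frac{\log n}{n}\right)^{1/(D+2)},
\]
where $D=d^2$. One may take $D=ad$ under (B), hence $D=d(d-1)$ if $S$ is a Lipschitz domain. One may take $D=d$ if $S$ is a convex body or a $(d-1)$-smooth domain.
\end{corollary}

\section{Supports on which every tree is suboptimal}\label{s:lower}

We now work in the following model.
\begin{itemize}
\item[(M)] $X$ is uniform on $S$, $g(x)=x_1+\dots+x_d$, and $\varepsilon\sim\mathcal N(0,\sigma^2)$ is independent of $X$, with $\sigma>0$.
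\end{itemize}

\subsection{Cuts that isolate a small cap}

The idea is to design $S$ so that every cut across a fixed cube detaches a tiny cap. Afterwards, the tree must either average within that cap, which gives a large variance, or join it to a distant part of $S$, which gives a large bias.

In this subsection we drop the normalization of $S$, and the root may be any box containing $S$ and the cube $Q_0$ below. When a direction $j$ is fixed, we write $x=(x',x_j)$ with $x'\in\RR^{d-1}$.

\begin{definition}
A set $U\subset S\cap\{x_j>t\}$ is \emph{$r$-isolated} by $(j,t)$ if every box $V\subset\{x_j>t\}$ that meets both $U$ and $S\setminus U$ contains two points of $S$ at which the values of $g$ differ by at least $r$.
\end{definition}

\begin{definition}\label{def:trap}
Let $D>0$. The set $S$ is \emph{$D$-trapping} if there are a cube $Q_0=[t_-,t_+]^d$ with $\lambda(S\cap Q_0)>0$ and a constant $C_0$ such that the following holds for all large integers $k$. There is $\tau_k\ge2^{-C_0k}$ with $\Delta_k:=k^2\tau_k\le1$, and for each direction $j$ there are disjoint Borel sets
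\[
P_i\subset S\cap\{x'\in[t_-,t_+]^{d-1}\},\qquad i\in\mathbb Z,\quad i\tau_k\in[t_-,t_++2\Delta_k],
\]
called \emph{pillars}, with this property: whenever $\Delta_k\le i\tau_k-t\le2\Delta_k$, the \emph{cap} $U=P_i\cap\{x_j>t\}$ is $k^{-C_0}2^{-k}$-isolated by $(j,t)$ and
\[
k^{-C_0}2^{-Dk}\le\lambda(U)\le k^{C_0}2^{-Dk}.
\]
\end{definition}

In our examples, $i\tau_k$ is the height of the top of $P_i$. Each threshold detaches at least $k^2$ caps, which prevents a tree from choosing one at which the noise happens to cancel.

\begin{proposition}\label{pr:trap}
Assume (M) and let $S$ be $D$-trapping. There is $C>0$ such that, almost surely, for all large $n$,
\begin{equation}\label{eq:lower}
\inf_T\|\hat g_T-g\|_S\ge n^{-1/(D+2)}(\log n)^{-C},
\end{equation}
where the infimum is over all trees.
\end{proposition}

\subsection{Sharp exponents and the smoothness threshold}

\begin{theorem}\label{th:whitney}
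Let $d\ge3$ and $1\le s<d-1$. There is an $s$-smooth domain $S$ on which, under (M), the bound \eqref{eq:lower} holds almost surely for all large $n$, with
\[
D=(d-1)\left(1+\frac{d-1}{s}\right).
\]
\end{theorem}

\begin{theorem}\label{th:standard}
Let $d\ge2$. There is a standard set $S$ on which, under (M), the bound \eqref{eq:lower} holds almost surely for all large $n$, with $D=d^2$.
\end{theorem}

For $s=1$, Theorem \ref{th:whitney} gives $D=d(d-1)$. The exponents of Corollary \ref{co:rates} for Lipschitz domains and for standard sets are therefore exact. For every $s<d-1$ it gives $D>2(d-1)>d$, so the exponent jumps at $s=d-1$. Together with Corollary \ref{co:rates}, this proves the following.

\begin{corollary}
Let $d\ge2$ and $s\ge1$. There exists a tree estimator with sup-norm error $O_{\PP}((\log n/n)^{1/(d+2)})$ on every $s$-smooth domain, under (E), (L) and (X), if and only if $s\ge d-1$.
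\end{corollary}

We have not determined the exact exponent for $1<s<d-1$, nor the exact powers of $\log n$ when $D>d$. The lower bounds concern leaf averages of a single axis-parallel tree. They do not cover oblique cuts, forests, or predictions that borrow observations from other leaves.

\section{Proofs}\label{s:proofs}

\subsection*{Proof of Theorem \ref{th:dev}}

We work on the event of Theorem \ref{th:vc} with $\alpha=1/(3n)$. Since $n\eta_n^d=\log^2n$, its second inequality and (X) give, for $n\ge n_0$,
\begin{equation}\label{eq:count}
N(B(y,r))\ge\kappa nr^d/4\qquad\text{for all }y\in S,\ r\in[\eta_n,1].
\end{equation}
By its first inequality and (L), for every box $V$ with $N(V)\ge1$ and every $x\in V\cap S$,
\begin{equation}\label{eq:bv}
\Big|\frac1{N(V)}\sum_{X_i\in V}Y_i-g(x)\Big|\le C_1\Big(\diam(V)+\sqrt{\log n/N(V)}\Big),
\end{equation}
with $C_1=C_1(d,\sigma,L)$. An element of an $(h,\delta)$-clean partition that meets $S$ contains some $B(y,\delta)$ with $y\in S$. The first claim follows from \eqref{eq:count} and \eqref{eq:bv}.

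By \eqref{eq:count}, every box $V$ meeting $S$ has $N(V^{\eta_n})\ge1$. Hence $\|\hat g_{\hat T}-g\|_S\le C_1\max_{V\in\hat T}M_n(V)$, and it suffices to bound this criterion for one competitor. Take an $(h,\delta)$-clean tree, replace each threshold $t$ by $\lfloor nt\rfloor/n$, and discard the cells that become empty. Every leaf $\tilde V$ of the new tree comes from a leaf $V$ with $V^{-1/n}\subset\tilde V\subset V^{1/n}$. We may assume $1/n\le\eta_n\le\delta/2$.

If $M_n(\tilde V)\neq0$, then $V^\delta\supset\tilde V^{\eta_n}$ meets $S$. So there is $y\in V^{-\delta}\cap S$, and $B(y,\delta/2)\subset\tilde V$. By \eqref{eq:count},
\[
M_n(\tilde V)\le2\sqrt d\,h+\sqrt{2^{d+2}\log n/(\kappa n\delta^d)},
\]
which proves the second claim. \qed

\subsection*{Proof of Theorem \ref{th:rough}}

We start with a perturbation lemma that requires nothing of the compact set $S$.

\begin{lemma}\label{le:perturb}
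Consider independent random variables, each uniform on an interval of length $\omega$, and finitely many random boxes, each having $2d$ distinct variables of this family as its endpoints. Suppose that each variable is used by at most $\Lambda\ge1$ boxes. Then, with positive probability, all the boxes are $\delta$-clean for $\delta=\omega/(24d^2\Lambda)$.
\end{lemma}

\begin{proof}
For each box $V$,
\[
\PP(V\text{ is not $\delta$-clean})=\PP(V^\delta\cap S\ne\emptyset)-\PP(V^{-\delta}\cap S\ne\emptyset).
\]
The endpoint vectors of $V^\delta$ and $V^{-\delta}$ are uniform on two cubes of side $\omega$ in $\RR^{2d}$, which differ by a shift of $2\delta$ in each coordinate. The difference above is at most the total variation distance between these laws, hence at most $4d\delta/\omega$. Each box shares a variable with at most $2d\Lambda$ boxes, itself included. Since $e\,(4d\delta/\omega)\,2d\Lambda=e/3<1$, Theorem \ref{th:lll} applies.
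\end{proof}

Let $q=\lceil10/h\rceil$ and $u=1/q\in[h/11,h/10]$. Divide the root into grid cubes of side $u$, and \emph{mark} a grid cube $W$ if $W^u$ meets $\partial S$. Marked cubes do not touch the boundary of the root, because $S\subset[1/4,3/4]^d$.

Let $Q$ be a box made of grid cubes, with longest side $ku$. By (B), the set $\partial S\cap Q^u$ is covered by at most $A(k+2)^a$ cubes of side $u$, each of which meets at most $5^d$ of the sets $W^u$. So $Q$ contains at most $A'k^a$ marked cubes, where $A'=15^dA$. If $k\ge2$, there are $k-1$ grid cuts across a longest side, and each grid cube has a facet on at most two of them. One of these cuts therefore borders at most
\[
\frac{2A'k^a}{k-1}\le4A'q^{a-1}=:\Lambda
\]
marked cubes of $Q$. Starting from the root and always making such a cut, we obtain a tree whose leaves are the grid cubes.

Now add to the thresholds independent variables, uniform on $[-u/6,u/6]$. Along a branch, parallel cuts were at distance at least $u$ from each other and from the parallel facets of the root. Their order is preserved, so the result is again a tree. Each grid cube $W$ becomes a leaf $V$ with sides in $[2u/3,4u/3]$. The leaves are thus $2$-SR, with sides at most $h$.

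Put $\delta=u/(72d^2\Lambda)=u^a/(288d^2A')$. If $W$ is not marked, then $W^u$ is connected and misses $\partial S$, so it is contained in $S$ or disjoint from $S$. As $V^\delta\subset W^u$ and $V^{-\delta}\ne\emptyset$, the leaf $V$ is $\delta$-clean. If $W$ is marked, the endpoints of $V$ are the thresholds of $2d$ distinct cuts. Lemma \ref{le:perturb}, applied to these leaves with $\omega=u/3$, gives a perturbation for which they are all $\delta$-clean. \qed

\subsection*{Proof of Proposition \ref{pr:boxes}}

Let $u=h/2$ and $\omega=u/(8\cdot3^d)$. Consider the cubes $W_z=uz+(0,u]^d$, $z\in\mathbb Z^d$, that meet the root. Number the residue classes of $z$ modulo $3$ by $\iota(z)\in\{1,\dots,3^d\}$. Form a box $K_z$ by moving each facet of $W_z$ outwards by an independent amount, uniform on $[(2\iota(z)-1)\omega,2\iota(z)\omega]\subset(0,u/4]$. Two boxes $K_z,K_y$ can meet only if $\|z-y\|\le1$.

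Divide $K_z$ along all the hyperplanes that carry a facet of some $K_y$ with $\|z-y\|\le1$. These $y$ have distinct values of $\iota$. Hence parallel hyperplanes are at least $\omega$ apart, and their order is deterministic. Each piece is contained in or disjoint from any given $K_y$. Discard the pieces of $K_z$ that lie in some $K_y$ with $y$ lexicographically smaller than $z$.

The remaining pieces form a box partition with sides in $[\omega,3u/2]$, and its combinatorial structure is deterministic. Each facet position is an endpoint of at most $3^d(2\cdot3^d)^d$ pieces. Lemma \ref{le:perturb} concludes the proof. \qed

\subsection*{Proof of Theorem \ref{th:smooth}}

For $d=2$ and a Lipschitz domain, use Theorem \ref{th:rough} with $a=1$, restricting its grid cuts to the middle third of a longest side. For $k\ge2$ there are at least $k/4$ integers in $[k/3,2k/3]$, so this only doubles $\Lambda$. To keep all the cells $3$-SR after the perturbation, restrict further to the integers in $[k/3+1/3,\,2k/3-1/3]$. There are at least $k/9$ of them when $k\ge4$ or $k=2$. This leaves only $k=3$, and it is simpler to avoid that case altogether, as follows.

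Stop cutting as soon as the longest side is less than $9u$, and for $k\ge9$ choose the cut among the integers in $[k/3+1,\,2k/3-1]$, of which there are at least $k/12$. The chosen cut borders at most $\Lambda=24A'$ marked cubes. After the perturbation, a cell whose longest side was $ku$ has all its sides at most $(k+1/3)u$, and its two children have sides at least $(k/3+2/3)u$ in the direction of the cut. Each side of a cell either has length $1$ or was created in this way from an ancestor, so all the cells are $3$-SR. The leaves have sides in $[3u,9u]$, hence at most $h$. Each leaf is now the perturbation of a union $W$ of at most $8^2$ grid cubes. Call it marked if one of these cubes is marked and has a facet on $\partial W$. If it is not marked, the $u$-neighborhood of $\partial W$ is connected and misses $\partial S$, so it lies inside or outside $S$. In both cases the leaf is $\delta$-clean for all $\delta\le u/6$. Finally, enlarge the family of marked cubes used to select the cuts to all grid cubes within $9u$ of a marked one, which multiplies $A'$ by a constant, and take $q=\lceil100/h\rceil$. Then marked leaves do not touch the boundary of the root, and each cut supplies an endpoint to a bounded number of them. Lemma \ref{le:perturb} gives $\delta\ge ch$.

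We now assume that $S$ is convex or that $d\ge3$. We write $S=\{F\le0\}$ for a Lipschitz function $F$ on $\RR^d$, chosen as follows.
\begin{itemize}
\item In the convex case, $F+1$ is the gauge of $S$ about an interior point $x_0$, and $\partial F(x)$ is the subdifferential.
\item In the smooth case, $F$ is of class $C^{d-2,1}$, equals $1$ outside a compact set, and has $\nabla F\ne0$ on $\{F=0\}$. Such a function is obtained by gluing the local equations of $\partial S$ with a partition of unity. We put $\partial F(x)=\{\nabla F(x)\}$.
\end{itemize}
The \emph{faces} of a box are the $3^d$ closed faces of its closure, from the vertices to the closure itself. Let $J(G)$ be the set of coordinates that vary on a face $G$. We say that $G$ is \emph{$(\phi,\ell)$-transversal} if
\[
\frac{|F(x)|}{\ell}+\sum_{i\in J(G)}|\xi_i|\ge\phi\qquad\text{for all }x\in G,\ \xi\in\partial F(x).
\]
This property is preserved when $\ell$ decreases, and when $G$ is replaced by a smaller face with the same $J(G)$.

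\begin{lemma}\label{le:sard}
For every $\phi>0$ there is $\phi'\in(0,\phi]$ with the following property. Let $Q\subset(0,1]^d$ be a $3$-SR box with longest side $\ell$, let $G$ be a $(\phi,\ell)$-transversal face of $Q$, and let $j\in J(G)$. Then the set of $t$ for which $G\cap\{x_j=t\}$ is not $(\phi',\ell)$-transversal has measure at most $3^{-d-1}\ell$.
\end{lemma}

\begin{proof}
Write $J=J(G)$, and call such a value $t$ bad.

\emph{Convex case.} Let $\phi'\le\phi/2$. If $t$ is bad, there are $x\in G$ with $x_j=t$ and $\xi\in\partial F(x)$ such that $|F(x)|/\ell+\sum_{i\in J\setminus\{j\}}|\xi_i|<\phi'$. This forces $|\xi_j|\ge\phi/2$. Take two such pairs $(x,\xi)$ and $(y,\zeta)$ for which $\xi_j$ and $\zeta_j$ have the same sign, labelled so that $\xi_j(y_j-x_j)\ge0$. By convexity,
\[
2\phi'\ell\ge F(y)-F(x)\ge\langle\xi,y-x\rangle\ge\frac\phi2|y_j-x_j|-\phi'\ell .
\]
The bad values thus lie in two intervals of length $6\phi'\ell/\phi$, and $\phi'=3^{-d-1}\phi/12$ works.

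\emph{Smooth case.} Suppose that the claim fails with $\phi'=1/\nu$ for all large $\nu$, with boxes $Q_\nu$ of lower corner $a_\nu$ and longest side $\ell_\nu$. Rescale by setting $F_\nu(y)=F(a_\nu+\ell_\nu y)/\ell_\nu$, and let $G_\nu\subset[0,1]^d$ be the rescaled faces. The rescaled bad sets $Z_\nu$ have measure larger than $3^{-d-1}$. In particular, $|F_\nu|\le1$ somewhere on $G_\nu$. Since $\ell_\nu\le1$, the $F_\nu$ are bounded in $C^{d-2,1}$ on compact sets.

Along a subsequence, $J$ and $j$ are constant, $G_\nu$ converges to a face $G_\infty$ of a box, and $F_\nu$ converges locally in $C^1$ to a function $F_\infty$ of class $C^{d-2,1}$. On $G_\infty$ we have $|F_\infty|+\sum_{i\in J}|\partial_iF_\infty|\ge\phi$. By the implicit function theorem, the zeros of $F_\infty$ in the affine hull of $G_\infty$ form, near $G_\infty$, a $C^{d-2,1}$ manifold of dimension $|J|-1\le d-1$. The compact set
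\[
Z=\{y_j:\ y\in G_\infty,\ F_\infty(y)=0,\ \partial_iF_\infty(y)=0\text{ for all }i\in J\setminus\{j\}\}
\]
consists of critical values of the function $y_j$ on this manifold. It is finite if $|J|=1$, and otherwise it is null by Theorem \ref{th:bates}. By compactness, every open neighborhood of $Z$ contains $Z_\nu$ for large $\nu$. So the measure of $Z_\nu$ tends to zero, a contradiction.
\end{proof}

All the faces of the root are $(\phi_d,1)$-transversal for some $\phi_d>0$. Indeed, $F$ is positive on the proper faces. For the full face, this follows from compactness in the smooth case. In the convex case it follows from $\sum_i|\xi_i|\ge\langle\xi,x-x_0\rangle\ge1+F(x)$. Define $\phi_{p-1}=(\phi_p)'$ by Lemma \ref{le:sard}, for $p=d,\dots,1$. We grow the tree while maintaining this invariant:
\begin{quote}
each cell is $3$-SR, and its faces of dimension $p$ are $(\phi_p,\ell)$-transversal for all $p$, where $\ell$ is its longest side.
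\end{quote}
Consider a cell whose longest side, in direction $j$, has length $\ell>h$. It has $3^{d-1}$ faces with $j\in J(G)$, and their bad values have total measure at most $\ell/9$. Cut at any other value $t$ in the middle third of that side. The children have sides in $[\ell/3,\ell]$, so they are $3$-SR. A face of a child is either contained in a face of the parent with the same varying coordinates, or is one of the sections $G\cap\{x_j=t\}$. The invariant is therefore preserved. The process ends with leaves whose sides lie in $(h/3,h]$.

Let $V$ be a leaf, let $x$ minimize $F$ on its closure, and let $G$ be the face containing $x$ in its relative interior. By the first-order optimality condition, some $\xi\in\partial F(x)$ vanishes on $J(G)$. Transversality gives $|F(x)|\ge\phi_0h/3$. Let $K$ be a Lipschitz constant of $F$ for $\|\cdot\|$, and put $\delta=h\min\{1,\phi_0/K\}/12$. If $F(x)>0$, then $F>0$ on $V^\delta$. If $F(x)<0$, then $V^{-\delta}$ has a point within $2\delta$ of $x$, and $F<0$ at that point. In both cases $V$ is $\delta$-clean. \qed

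\subsection*{Proof of Corollary \ref{co:rates}}

Take $h=(\log n/n)^{1/(D+2)}$. In each case, Theorem \ref{th:rough} or Theorem \ref{th:smooth} provides an $(h,\delta)$-clean tree with $\delta=ch^{D/d}\le h$. Then $n\delta^d=c^dh^{-2}\log n$, so $\delta\ge2\eta_n$ for large $n$. Theorem \ref{th:dev} bounds the error by $C(1+c^{-d/2})h$. \qed

\subsection*{Proof of Proposition \ref{pr:trap}}

Let $k=\lfloor\log_2n/(D+2)\rfloor$, so that $n2^{-Dk}$ is of order $4^k$. All pillars and caps below correspond to this $k$.

\emph{Step 1: every cut detaches a noisy cap.} There are $O(2^{C_0k})$ pillars. Every cap of $P_i$ lies between the two caps given by $t=i\tau_k-\Delta_k$ and $t=i\tau_k-2\Delta_k$. Apply the multiplicative Chernoff bound to these extreme caps. Outside an event of probability $O(2^{C_0k}\exp(-ck^{-C_0}4^k))$, every cap $U$ satisfies
\[
1\le N(U)\le k^{C_0+1}4^k .
\]
Condition on covariates with this property. Let $\bar\varepsilon(U)$ be the average of the $\varepsilon_i$ over $X_i\in U$. It is a centered Gaussian variable with standard deviation at least $e_k=\sigma k^{-(C_0+1)/2}2^{-k}$. Hence $|\bar\varepsilon(U)|<e_k$ with probability at most $0.7$.

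To a pair $(j,t)$ with $t\in[t_-,t_+]$, associate the caps $P_i\cap\{x_j>t\}$ with
\[
k^2\le i-\lceil t/\tau_k\rceil<2k^2 .
\]
These $k^2$ caps satisfy $\Delta_k\le i\tau_k-t\le2\Delta_k$. They are disjoint, so their noise averages are independent. As $t$ varies, $\lceil t/\tau_k\rceil$ takes $O(2^{C_0k})$ values, and $\{x_j>t\}$ has at most $n+1$ traces on the sample. Therefore, outside an event of probability $O(n2^{C_0k}0.7^{k^2})$, every such $(j,t)$ has an associated cap with $|\bar\varepsilon(U)|\ge e_k$. Both exceptional probabilities are summable in $n$. By the Borel--Cantelli lemma, this conclusion holds almost surely for all large $n$.

\emph{Step 2: consequence for an arbitrary tree.} Let $T$ be any tree, and let $Q$ be its smallest cell containing $Q_0$. If $Q$ is a leaf, then $\hat g_T$ is constant on $S\cap Q_0$. The error is then at least half the oscillation of $g$ on this set, which is a positive constant.

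Otherwise the cut $(j,t)$ of $Q$ has $t\in[t_-,t_+)$. Let $U$ be an associated cap with $|\bar\varepsilon(U)|\ge e_k$. We claim that a leaf $V$ containing a point $x\in U$ lies in $\{x_j>t\}$. If not, $V$ would contain $(x',t)$. That point belongs to $Q_0$, hence to the child $Q\cap\{x_j\le t\}$. So $V$ would be contained in this child, which contradicts $x_j>t$.

If some leaf meets both $U$ and $S\setminus U$, isolation now gives $\|\hat g_T-g\|_S\ge k^{-C_0}2^{-k}/2$. In the remaining case, the leaves that meet $U$ have all their sample points in $U$. Then $\sum_{X_i\in U}\hat g_T(X_i)=\sum_{X_i\in U}Y_i$, and
\[
e_k\le|\bar\varepsilon(U)|=\Big|\frac1{N(U)}\sum_{X_i\in U}\big(\hat g_T(X_i)-g(X_i)\big)\Big|\le\|\hat g_T-g\|_S .
\]
Since $2^{-k}\ge n^{-1/(D+2)}$ and $k\le\log n$, this proves \eqref{eq:lower}. \qed

\subsection*{Proof of Theorem \ref{th:whitney}}

Here and in the next proof, we construct a $D$-trapping set at a convenient scale. A homothety then brings it, together with $Q_0$, into $[1/4,3/4]^d$. This changes $g$ by an affine transformation, which amounts to changing $\sigma$ and multiplying the error by a constant. So Proposition \ref{pr:trap} gives the result.

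Put $m=d-1$ and $Q_0=[1/4,3/4]^d$. Choose disjoint closed intervals $I_1,\dots,I_d\subset[1/4,3/4]$ of a common length $\theta>0$. In Steps 1 and 2 we fix $j$ and construct an $s$-smooth function $f=f_j$ on $\RR^m$ that vanishes outside $I_j^m$.

\emph{Step 1: flat terraces at all heights.} Let
\[
\ell_k=\theta2^{-k}\frac{k+2}{2(k+1)},\qquad \mu_k=\frac12\Big(\frac{\ell_{k-1}}2-\ell_k\Big)=\frac{\theta2^{-k}}{4k(k+1)} .
\]
The only cube of generation $0$ is $I_j^m$. Divide each cube of generation $k-1$ into $2^m$ congruent subcubes, and place at the center of each a closed cube of side $\ell_k$. These are the cubes of generation $k$. Each has a margin $\mu_k$ inside its subcube. Label the children of every cube by $\iota(W)\in\{0,\dots,2^m-1\}$.

For $W$ of generation $k$, take a smooth function $\chi_W:\RR^m\to[0,1]$ that equals $1$ within distance $\mu_k/2$ of $W$, is supported in the interior of the subcube of $W$, and has derivatives of each order $p$ bounded by $C_p\mu_k^{-p}$. Set
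\[
f_0=\sum_{k\ge1}2^{-mk}\sum_{W\text{ of generation }k}\iota(W)\chi_W .
\]
Within a generation the supports are disjoint, so the $k$-th term has H\"older norm of order $s$ bounded by $C2^{-mk}\mu_k^{-s}$. This is summable because $s<m$. Hence $f_0$ is $s$-smooth, and $0\le f_0\le1$.

The \emph{terrace} of $W$ is the set of points outside $W$ within distance $\mu_k/2$ of it. The terraces are pairwise disjoint. On the terrace of $W$, the functions $\chi$ of $W$ and of its ancestors equal $1$, and all the others vanish. So $f_0$ takes there a constant value $z_W$, whose digits in base $2^m$ are the labels along the ancestry of $W$. As $W$ ranges over generation $k$, the value $z_W$ runs exactly once through the multiples of $\tau_k=2^{-mk}$ in $[0,1)$.

\emph{Step 2: a pillar on each terrace.} Let $r_k=\mu_k/5$, and choose a cube $B(c_W,r_k)$ inside the terrace of $W$. Put $\Delta_k=k^2\tau_k$ and $\rho_k=\Delta_k^{1/s}$. As $1\le s<m$, there is $k_0$ such that
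\[
\Delta_k\le\rho_k\le r_k/(100d)\qquad\text{for }k\ge k_0 .
\]
Fix a smooth $\psi:\RR^m\to[0,1]$, equal to $1$ on $B(0,1/2)$ and supported in $B(0,1)$. With $v$ ranging over the $2m$ signed coordinate vectors, define
\[
b_W(y)=3\Delta_k\left[\psi\Big(\frac{y-c_W}{r_k}\Big)-\psi\Big(\frac{y-c_W}{\rho_k}\Big)-\sum_v\psi\Big(\frac{y-c_W-r_kv/4}{2\rho_k}\Big)\right].
\]
Let $f=f_0-\sum_Wb_W$, the sum being over all generations $k\ge k_0$. The $b_W$ have disjoint supports. Their H\"older norms of order $s$ are uniformly bounded, because $\Delta_k\rho_k^{-s}=1$. The partial sums are thus bounded in that norm and converge uniformly. So $f$ is $s$-smooth, and $|f|\le1$.

Dropping the indices, $f$ has the following shape on $B(c,r/2)$. It is at most $z_W$. It equals $z_W-3\Delta$ outside the central cube $B(c,\rho)$ and the $2m$ side cubes $B(c+rv/4,2\rho)$. It equals $z_W$ on $B(c,\rho/2)$ and on each $B(c+rv/4,\rho)$.

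\emph{Step 3: the domain.} Let $\varphi\ge0$ be a smooth convex function on $\RR$ that vanishes on $[1/8,15/8]$, with $\varphi(0)=\varphi(2)=1$. Let $K$ be a closed Euclidean ball containing $[-2,3]^d$. The shell $S_0=K\cap\{\sum_i\varphi(x_i)\ge1\}$ is a smooth domain. Consider the columns $\mathcal C_j=\{x:x'\in I_j^m\}$. They are pairwise disjoint because $d\ge3$. Near $\mathcal C_j$, the shell coincides with $K\cap\{x_j\le0\text{ or }x_j\ge2\}$. Define $S$ to agree with $S_0$ outside the columns, and set
\[
S\cap\mathcal C_j=K\cap\mathcal C_j\cap\{x_j\le f_j(x')\text{ or }x_j\ge2\}.
\]
This replaces $d$ flat patches of the inner boundary by graphs, so $S$ is an $s$-smooth domain.

\emph{Step 4: $S$ is $D$-trapping.} Fix $j$ and a large $k$. If $z_W=i\tau_k$, define
\[
P_i=\{x:\ x'\in B(c_W,\rho_k),\ z_W-3\Delta_k<x_j\le f(x')\}.
\]
These sets are disjoint. They are available for all the indices required by Definition \ref{def:trap}, and some of them lie in $Q_0$, so $\lambda(S\cap Q_0)>0$. Let $\Delta\le z_W-t\le2\Delta$ and $U=P_i\cap\{x_j>t\}$. Then
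\[
\rho^m\Delta\le\lambda(U)\le2^{m+1}\rho^m\Delta,\qquad \rho^m\Delta=k^{2(1+m/s)}2^{-Dk},
\]
where $D=m(1+m/s)$.

To check isolation, let $V\subset\{x_j>t\}$ be a box containing $x\in U$ and $y\in S\setminus U$. There are three cases.
\begin{itemize}
\item Suppose $\|y'-c\|\ge r/4$, and choose $v$ with $\langle y'-c,v\rangle\ge r/4$. Move $x$ in direction $v$ to the point $\tilde x$ with $\langle\tilde x'-c,v\rangle=r/4$. Then $\tilde x\in V$. Also $\tilde x'\in B(c+rv/4,\rho)$ and $\tilde x_j\le z_W$, so $\tilde x\in S$. Finally, $|g(\tilde x)-g(x)|\ge r/4-\rho$.
\item Suppose $\|y'-c\|<r/4$ and $y_j\ge2$. Then $(x',2)\in V\cap S$, and $g(x',2)-g(x)\ge1$.
\item Otherwise $\|y'-c\|<r/4$ and $z_W-3\Delta<t<y_j\le f(y')$. Since $y\notin U$, the point $y'$ lies in a side cube. Hence $|g(y)-g(x)|\ge r/4-3m\rho-2\Delta$.
\end{itemize}
In each case the difference is at least $r_k/5$, which is of order $k^{-2}2^{-k}$. \qed

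\subsection*{Proof of Theorem \ref{th:standard}}

\emph{Step 1: construction.} Let $Q_0=[0,1]^d$. Choose $2d$ pairwise disjoint segments, two parallel to each axis $j$. On these two, $x_j$ runs over $[-0.1,0.6]$ and $[0.4,1.1]$ respectively, and the other coordinates are fixed in $(0,1)$. For $d\ge3$ a generic choice works. For $d=2$, take
\[
[-0.1,0.6]\times\{0.2\},\quad[0.4,1.1]\times\{0.8\},\quad\{0.8\}\times[-0.1,0.6],\quad\{0.2\}\times[0.4,1.1].
\]
Thicken the segments into disjoint closed tubes, whose cross-sections are cubes in $(0,1)^{d-1}$. Inside each tube choose disjoint tubes $R_k$, $k\ge k_0$, of the same length and with cross-section of side $k^{-2}$. This is possible for large $k_0$.

Put $r_k=2^{-k}$. The cross-section of $R_k$ contains $q_k=\lfloor k^{-2}/(4r_k)\rfloor^{d-1}$ cubes of radius $2r_k$ with disjoint interiors. Denote their centers by $c_0,\dots,c_{q_k-1}$. Let $\tau_k=4r_k/q_k$. Then $\Delta_k=k^2\tau_k$ is of order $k^{2d}2^{-dk}$, and so $\Delta_k=o(r_k)$. The \emph{tips} of $R_k$ are the points $z=(c_{i\bmod q_k},i\tau_k)$, $i\in\mathbb Z$, for which $B(z,2r_k)\subset R_k$. Over all tubes and all $k$, the cubes $B(z,2r_k)$ have disjoint interiors.

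For a tip $z$ in a tube of direction $j$, define a pyramid and an open cavity around it by
\[
P_z=\{x:\|x'-z'\|\le z_j-x_j\le r_k\},\qquad O_z=\{x:\|x-z\|<r_k\}\setminus P_z .
\]
Let $S=[-1,2]^d\setminus\bigcup_zO_z$. This set is compact and contains each $B(z,2r_k)\setminus O_z$. In particular $\lambda(S\cap Q_0)>0$.

\emph{Step 2: $S$ is standard.} Let $x\in S$ and $0<u\le1$. Suppose first that $B(x,u/2)$ meets a cavity $O_z$ of radius $r\ge u/6$. Then it contains a point $y\in\partial O_z$. The set $B(z,2r)\setminus O_z$ contains $y$, and it is a copy, scaled by $r$, of a fixed finite union of convex bodies. It therefore fills at least a fixed proportion of $B(y,u/6)\subset B(x,u)$.

Otherwise, every cavity $O_z$ meeting $B(x,u/2)$ has radius $r<u/6$. The shell $B(z,2r)\setminus B(z,r)$ then lies in $S\cap B(x,u)$ and has larger volume than $O_z$. These shells have disjoint interiors. Hence
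\[
(u/2)^d\le\lambda\big(B(x,u/2)\cap[-1,2]^d\big)\le2\lambda(S\cap B(x,u)).
\]

\emph{Step 3: $S$ is $d^2$-trapping.} Fix $j$ and a large $k$. Every $i\tau_k\in[0,1+2\Delta_k]$ is the height of a tip $z$ in one of the two tubes $R_k$ of direction $j$. Take $P_i=P_z$ for one such tip. If $\Delta_k\le z_j-t\le2\Delta_k$, the cap $U=P_z\cap\{x_j>t\}$ has volume $2^{d-1}(z_j-t)^d/d$. This is of order $k^{2d^2}2^{-d^2k}$.

Let $V\subset\{x_j>t\}$ be a box containing $x\in U$ and $y\in S\setminus U$. Then $\|x-z\|\le2\Delta_k$ and $\|y-z\|\ge r_k$. By moving a single coordinate of $x$ towards that of $y$, we reach a point of $V$ on the boundary of $B(z,r_k)$. This point belongs to $S$, and $g$ has changed by at least $r_k-2\Delta_k\ge r_k/2$. So $U$ is $2^{-k-1}$-isolated, and Proposition \ref{pr:trap} applies. \qed

\section{Auxiliary results}\label{s:aux}

The first inequality below is the variance bound of \cite[Section 3.1]{BPS25}, a union bound over the at most $(n+1)^{2d}$ traces of products of intervals on the sample. The second follows from the normalized Vapnik inequality \cite{AST}, in the form given in the auxiliary results of \cite{BPS25}.

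\begin{theorem}\label{th:vc}
Assume (E) and let $\alpha\in(0,1/3)$. With probability at least $1-3\alpha$, every product of intervals $V\subset\RR^d$ satisfies
\[
\Big|\sum_{X_i\in V}\varepsilon_i\Big|\le\sqrt{2\sigma^2N(V)\log\frac{(n+1)^{2d}}{\alpha}},\qquad n\PP(X\in V)\le2N(V)+4\log\frac{4(2n+1)^{2d}}{\alpha}.
\]
\end{theorem}

\begin{theorem}[Lov\'asz local lemma, {\cite[Chapter 5]{AS}}]\label{th:lll}
Consider finitely many events of probability at most $p$, each mutually independent of all but at most $\Gamma$ of the others. If $ep(\Gamma+1)\le1$, then with positive probability none of them occurs.
\end{theorem}

The last statement is Bates's sharp form of Sard's theorem, for real-valued functions.

\begin{theorem}[\cite{Bates}]\label{th:bates}
Let $p\ge1$, and let $f$ be a real-valued $C^1$ function on an open subset of $\RR^p$ that is locally of class $C^{p-1,1}$. Then $f(\{\nabla f=0\})$ has Lebesgue measure zero.
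\end{theorem}

\end{document}
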